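# A sharp speed limit for decentralised adaptive-gain control of epidemics starting from small seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Susceptible–Infected–Susceptible (SIS) model on a strongly connected network, under the decentralised adaptive-gain controllers of Walsh, Ye, Anderson and Sun with a common exponent. We ask how fast these controllers can be made to eliminate the disease. We prove that, in the limit of a small initial infection, the exponential decay rate never exceeds the initial growth rate. This holds for every tuning, every set of controlled nodes, and every mixture of infection rate and recovery rate control. An explicit bound covers all positive initial states. The limit is the exact supremum on every network for recovery rate control, and it is asymptotically sharp near the epidemic threshold for infection rate control. We then consider small-seed outbreaks that are eliminated with integrable adaptation signals and in which no population is ever more than half infected. For these, the limit holds at every node and at every time after an initial interval, and each epidemic curve lies above a hyperbolic secant pulse through its peak.

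## 1. Introduction

The networked SIS model describes a disease that spreads between populations and confers no immunity [2]. When its reproduction number $\mathcal R_0$ exceeds one, a small seed of infection grows at an exponential rate $\lambda>0$ and the disease becomes endemic. A planner who knows the network can prescribe a decay rate and compute an intervention that achieves it [3]. Without such knowledge the options are narrower. Memoryless local feedback that vanishes with the infection cannot eliminate the disease [4], and related obstructions were recently found for two competing viruses [5].

Adaptive gains overcome this obstruction. Xu et al. [6] let each cure rate integrate the local infection level. They proved extinction, together with a bound on cumulative infection that improves as adaptation becomes faster. Sun et al. [7] studied diagonal adaptive gains for linear systems. The closest work is that of Walsh, Ye, Anderson and Sun [1], in which node $i$ lowers its infection rate or raises its recovery rate according to the integral of $\alpha_ix_i^p$. They proved elimination with positive and finite limiting gains, and characterised the sets of nodes that suffice for control. They also showed that the limiting reproduction number satisfies $\mathcal R_\infty\le1$, strictly if $p=1$.

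These results, like work on the limit systems of adaptive stabilisers [9], give no ceiling on the stability margin that tuning can achieve. Because the gains never relax, one might expect aggressive tuning to produce a large overshoot and a rapid decline. For a scalar linear plant, a classical first integral shows that the unstable pole is merely reflected (see [8] and Section 2.2). We know of no counterpart for networks, where different nodes can govern the growth and the decline.

In this paper, we establish such a ceiling for the nonlinear closed loop of [1] on any strongly connected network, with a common exponent $p$. Let $\mu$ be the exponential decay rate. First, we prove that
$$\limsup_{x(0)\to\mathbf 0_n}\mu\le\lambda ,$$
whichever nodes are controlled and whichever of the two laws each one uses. The restriction to small seeds is needed, and we give an explicit correction for other positive initial states. We deduce lower bounds on $\mathcal R_\infty$. For example, recovery rate control cannot bring it below $\mathcal R_0/(2\mathcal R_0-1)>1/2$ in the small-seed limit. Second, we show that recovery rate control approaches the rate $\lambda$ on every network. For infection rate control with equal recovery rates, $\mu/\lambda$ can approach one as $\mathcal R_0\downarrow1$. Third, if $x^p$ is integrable and no infected fraction exceeds $1/2$, we extend the small-seed limit to every node and every time after an initial interval.

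The first result rests on a norm for epidemic curves that is adapted to their maximal growth rate. We use it through a comparison of rearrangements, in the spirit of Talenti [11], and combine it with Kingman's log-convexity argument for Perron roots [12]. The third result is a differential Harnack inequality, proved by the maximum principle in the manner of Li and Yau [13].

Section 2 gives the model and the problems. Section 3 treats the asymptotic rate, Section 4 treats the transient, and Section 5 concludes.

### 1.1. Notation

Vector inequalities are entrywise, and $a>b$ means $a_i>b_i$ for all $i$. We write $\|\cdot\|$ for the 1-norm, and $s(A)$ and $\rho(A)$ for the spectral abscissa and spectral radius. A matrix is Metzler if its off-diagonal entries are nonnegative. For an irreducible Metzler matrix $A$, the *Perron vector* is the positive right eigenvector for $s(A)$ with unit norm. We write $x\in\mathcal L^p_n$ if $\int_0^\infty\|x\|^p\,dt<\infty$.

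### 1.2. Rearrangements

For a nonnegative measurable $f$ on $\mathbb R$, let $f^*$ be its nonincreasing rearrangement on $[0,\infty)$. Let $|E|$ denote Lebesgue measure. We use three standard facts about nonnegative functions [14, Chapter 2].

- **(R1)** $\int_0^\tau f^*=\sup_{|E|=\tau}\int_Ef$.
- **(R2)** (Hardy–Littlewood) $\int_{\mathbb R}fh\le\int_0^\infty f^*h^*$.
- **(R3)** (Hardy) If $\int_0^\tau F\le\int_0^\tau G$ for all $\tau>0$, then $\int_0^\infty FW\le\int_0^\infty GW$ for every nonincreasing $W\ge0$.

For $\kappa>0$, define the Marcinkiewicz norm
$$\|f\|_\kappa=\sup_{0<|E|\le\infty}\frac{\int_Ef}{1-e^{-\kappa|E|/2}}. \tag{1}$$
It is finite for bounded integrable $f$. It satisfies $\|f\|_\kappa\ge\int_{\mathbb R}f$ and, for continuous $f$, $\|f\|_\kappa\ge(2/\kappa)\sup f$.

## 2. Controlled SIS Model and Problem Motivation

### 2.1. The Adaptively Controlled SIS Network

Let $x_i(t)\in[0,1]$ be the infected fraction at node $i\in\mathcal V=\{1,\dots,n\}$. Let $D=\operatorname{diag}(d_i)$ contain the recovery rates, and let $B=(b_{ij})$ be the nonnegative matrix of infection rates.

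**Assumption 1.** The matrix $B$ is irreducible, every $d_i$ is positive, and $\lambda:=s(B-D)>0$.

The last condition is equivalent to $\mathcal R_0:=\rho(D^{-1}B)>1$. We denote the Perron vector of $B-D$ by $v$.

Partition $\mathcal V$ into a set $\mathcal V_I$ using infection rate control and a set $\mathcal V_R$ using recovery rate control. With $h=Bx$, the closed loop is
$$\dot x_i=-\delta_ix_i+(1-x_i)\gamma_ih_i,\qquad \dot u_i=\alpha_ix_i^p,\qquad u_i(0)=0, \tag{2}$$
where
$$(\delta_i,\gamma_i)=\begin{cases}(d_i,\ e^{-u_i}),& i\in\mathcal V_I,\\ (d_i(1+u_i),\ 1),& i\in\mathcal V_R.\end{cases}$$
The gains of [1] are $g_i=e^{-u_i}$ and $g_i=1+u_i$, respectively. That paper treats the cases $\mathcal V_I=\mathcal V$ and $\mathcal V_R=\mathcal V$.

**Assumption 2.** The exponent $p$ is a positive integer common to all nodes, and $\alpha_i\ge0$ for every $i$.

A node with $\alpha_i=0$ is uncontrolled. Both assumptions are in force throughout, and we always take $x(0)\in[0,1]^n\setminus\{\mathbf 0_n\}$. As for the uncontrolled model, $\mathbf 0_n<x(t)<\mathbf 1_n$ for $t>0$. Limits as $x(0)\to\mathbf 0_n$ are taken with all other parameters fixed.

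Define the decay rate by
$$\mu=-\limsup_{t\to\infty}\frac1t\log\|x(t)\|\ \ge0 .$$
If $\mu>0$, then $x\in\mathcal L^p_n$. In the two cases treated in [1], $x\in\mathcal L^p_n$ also holds whenever all nodes are controlled, or the principal submatrix of $B-D$ on the uncontrolled nodes is Hurwitz [1, Theorems 2–5 and their proofs].

When $x\in\mathcal L^p_n$, the limits $\bar u_i,\bar\delta_i,\bar\gamma_i$ are finite and $\bar\gamma_i>0$. We then put
$$\bar A=\operatorname{diag}(\bar\gamma_i)B-\operatorname{diag}(\bar\delta_i),\qquad \mathcal R_\infty=\rho\big(\operatorname{diag}(\bar\gamma_i/\bar\delta_i)B\big).$$

### 2.2. Problem Motivation

Take a single population under recovery rate control, and neglect the factor $1-x$. The growth rate $r=\dot x/x$ obeys $\dot r=-\alpha dx^p$, so the quantity
$$r^2-\tfrac2p\dot r=r^2+\tfrac2p\alpha dx^p \tag{3}$$
is conserved. Hence
$$\mu=\sqrt{\lambda^2+\tfrac2p\alpha d\,x(0)^p}. \tag{4}$$
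For a small seed, $\alpha$ sets the height of the outbreak but has almost no effect on its rate of decline. On a network, (3) is not conserved, and each gain responds to infection that arrives from elsewhere with a lag. This leads to two problems.

**Problem 1.** Determine how large $\mu$ can be made for small seeds, by choosing $p$, the $\alpha_i$, and the type of control at each node.

**Problem 2.** Determine whether some node can decline faster than this limit during the transient.

**Remark 1.** The scalar case is not a reliable guide for epidemic models. Let $\mathcal R_*\in(0,1)$ solve
$$\mathcal R_*e^{-\mathcal R_*}=\mathcal R_0e^{-\mathcal R_0}. \tag{5}$$
Consider the Susceptible–Infected–Removed model with $n-1$ latent stages, all latent and infectious stages having unit exit rate. In the small-seed limit, $(1+\lambda)^n=\mathcal R_0$ and $(1-\mu)^n=\mathcal R_*$. For $n=1$ this gives $\mu<\lambda$. As $n\to\infty$, however, $\mu/\lambda\to\log(1/\mathcal R_*)/\log\mathcal R_0$, which is unbounded in $\mathcal R_0$. $\triangle$

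## 3. The Asymptotic Rate of Elimination

In this section, we address Problem 1. We first prove the upper bound and then show that it is sharp.

### 3.1. Supporting Results

The first lemma describes the two ends of an outbreak.

**Lemma 1.**

1. If $x\in\mathcal L^p_n$, then $x(t)\to\mathbf 0_n$ and $\mu=-s(\bar A)$. Moreover, $\dot x_i/x_i\to-\mu$ and $\ddot x_i/x_i\to\mu^2$ for every $i$.
2. For every $\epsilon>0$ there is $T>0$ such that, for all sufficiently small $x(0)$, the quantities $x/\|x\|$, $\dot x_i/x_i$ and $\ddot x_i/x_i$ at time $T$ are within $\epsilon$ of $v$, $\lambda$ and $\lambda^2$, respectively.

*Proof.* Write (2) as $\dot x=A(t)x$, with $A=\operatorname{diag}((1-x_i)\gamma_i)B-\operatorname{diag}(\delta_i)$. Then $\ddot x=(A^2+\dot A)x$.

Let $A_0$ be irreducible and Metzler. By the Perron–Frobenius theorem, $e^{-s(A_0)T}e^{A_0T}$ converges to a positive matrix of rank one. For large $T$, therefore, $e^{A_0T}$ maps every nonnegative direction into any prescribed neighbourhood of the Perron vector. With $T$ fixed, the same holds for the transition matrix of $A(t)$ over any interval of length $T$ on which $A(t)$ is close enough to $A_0$.

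In item 1, $\dot x$ is bounded, so Barbalat's lemma gives $x\to\mathbf 0_n$. Thus $A(t)\to\bar A$ and $\dot A(t)\to0$. Hence $x/\|x\|$ tends to the Perron vector of $\bar A$, and the claims follow.

In item 2, $A(t)\to B-D$ and $\dot A(t)\to0$ uniformly on any fixed $[0,T]$ as $x(0)\to\mathbf 0_n$. Apply the observation above with $A_0=B-D$. $\square$

Next, a bound on the growth rates persists in time.

**Lemma 2.** If $\Lambda\ge0$ and $\dot x(0)\le\Lambda x(0)$, then $\dot x(t)\le\Lambda x(t)$ for all $t\ge0$.

*Proof.* Put $m=\Lambda x-\dot x$. Differentiating (2) gives
$$\dot m_i=-(\delta_i+\gamma_ih_i)m_i+(1-x_i)\gamma_i(Bm)_i+\big[\Lambda x_i\gamma_ih_i+\dot\delta_ix_i-(1-x_i)\dot\gamma_ih_i\big].$$
The bracket is nonnegative, because $\dot\delta_i\ge0\ge\dot\gamma_i$. So $m$ solves a Metzler linear system with nonnegative input and initial state, and it remains nonnegative. $\square$

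The third lemma is the central estimate. Measured in the norm (1), a node attenuates its input as though half of its final adaptation had been in place throughout. Under infection rate control there is a loss, in which $c$ is replaced by $\sqrt{(c+\kappa)(c-\kappa)}$. The proof of Theorem 1 can absorb exactly this loss.

**Lemma 3.** Let $f:\mathbb R\to(0,\infty)$ be integrable, tend to zero at $\pm\infty$, and be $C^1$ on both $(-\infty,0]$ and $[0,\infty)$, with $\dot f\le\kappa f$. Let $H\ge0$ be continuous, bounded and integrable. Put $y(t)=\int_{-\infty}^tf$ and $N=\|f\|_\kappa$, and let $a\ge0$.

1. If $c\in\mathbb R$ and $\dot f+(c+ay)f\le H$ for $t\ne0$, then $\|H\|_\kappa\ge(c+aN/2)N$.
2. If $c>\kappa$ and $\dot f+cf\le e^{-ay}H$ for $t\ne0$, then $\|H\|_\kappa\ge\sqrt{c^2-\kappa^2}\;e^{aN/2}N$.

*Proof.* Integrating $\dot f\le\kappa f$ gives $f\le\kappa y$. Put $\psi(\tau)=\frac{\kappa N}2e^{-\kappa\tau/2}$. By (1) and (R1),
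$$\int_0^\tau f^*\le\int_0^\tau\psi,\qquad \int_0^\tau H^*\le\frac{\|H\|_\kappa}N\int_0^\tau\psi\qquad\text{for all }\tau>0. \tag{6}$$
Since $f$ is continuous and vanishes at infinity, $f^*$ is continuous. The ratio $\int_0^\tau f^*/\int_0^\tau\psi$ therefore extends continuously to $[0,\infty]$. It attains its supremum, which is one, at some $\tau_*$.

*The case $\tau_*=0$.* Here $\max f=\kappa N/2$. At a maximiser $t_*$, the left derivative of $f$ is nonnegative and $y(t_*)\ge N/2$. Hence $H(t_*)\ge(c+aN/2)f(t_*)$ in item 1, and $H(t_*)\ge ce^{aN/2}f(t_*)$ in item 2. Both claims follow from $\|H\|_\kappa\ge2H(t_*)/\kappa$.

*The case $0<\tau_*\le\infty$.* Put $\ell=\psi(\tau_*)$ and $E=\{f>\ell\}$. We claim that $|E|=\tau_*$. This is clear if $\tau_*=\infty$, since then $\ell=0$ and $E=\mathbb R$. Otherwise, tangency in (6) gives $f^*(\tau_*)=\ell$, so $|E|\le\tau_*$. If $|E|<\tau_*$, then $f^*=\ell<\psi$ on $[|E|,\tau_*)$, and the first inequality in (6) would fail at $\tau=|E|$. This proves the claim. Consequently,
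$$M:=\int_Ef=\int_0^{\tau_*}\psi=N-2\ell/\kappa. \tag{7}$$

Define $\varphi=\max(f-\ell,0)$ and $\eta(t)=\int_{-\infty}^t1_Ef$. Then $\varphi$ vanishes at $\pm\infty$, $\dot\varphi=1_E\dot f$ almost everywhere, and $\eta$ increases from $0$ to $M$. Moreover,
$$y\ge\ell/\kappa+\eta\quad\text{on }E. \tag{8}$$
This is immediate if $\ell=0$. If $\ell>0$, then $f=\ell$ at the point $\inf E$, so $y\ge\ell/\kappa$ there.

For item 1, (8) gives $\dot\varphi+(c+a\ell/\kappa+a\eta)\dot\eta\le1_EH$. Integrating and using (6) and (7),
$$(c+aN/2)M\le\int_EH\le\|H\|_\kappa M/N,$$
as required.

For item 2, put $\zeta=\eta+\varphi/c$, which tends to $0$ at $-\infty$ and to $M$ at $+\infty$. By (8),
$$c\dot\zeta\le1_Ee^{-a\ell/\kappa-a\eta}H .$$
Multiply by $e^{a\zeta+a\ell/\kappa}$ and integrate. With $\Theta(s)=e^{a(s-\ell)/c}$, and using (7),
$$ce^{aN/2}\int_0^M\cosh\frac{am}2\,dm=ce^{a\ell/\kappa}\int_0^Me^{am}\,dm\le\int_EH\,\Theta(f). \tag{9}$$
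We bound the right side by
$$\int_EH\,\Theta(f)\le\int_0^{\tau_*}H^*\Theta(f^*)\le\frac{\|H\|_\kappa}N\int_0^{\tau_*}\psi\,\Theta(f^*)\le\frac{\|H\|_\kappa}N\int_0^{\tau_*}\psi\,\Theta(\psi). \tag{10}$$
The first step is (R2), and the second is (R3) with (6). For the third, convexity gives $\Theta(f^*)-\Theta(\psi)\le\Theta'(f^*)(f^*-\psi)$. We then apply (R3) with the nonincreasing weight $\psi\,\Theta'(f^*)1_{[0,\tau_*)}$.

Put $\theta=\kappa/c\in(0,1)$. The substitution $\psi=\ell+\kappa m/2$ gives
$$\int_0^{\tau_*}\psi\,\Theta(\psi)=\int_0^Me^{\theta am/2}\,dm. \tag{11}$$
Finally, we claim that
$$\cosh s\ge\sqrt{1-\theta^2}\,e^{\theta s}\qquad\text{for all real }s. \tag{12}$$
Write $\theta=\tanh s_0$. Concavity of $\tanh$ on $[0,s_0]$ gives $\theta s_0\le2\log\cosh s_0$. Convexity of $\log\cosh$ then gives
$$\log\cosh s\ge\log\cosh s_0+\theta(s-s_0)\ge\theta s-\log\cosh s_0,$$
which is (12). Combining (9)–(12), with $s=am/2$, proves item 2. $\square$

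### 3.2. The Speed Limit

For $x(0)>\mathbf 0_n$, let $\lambda_+$ and $\lambda_-$ be the largest and smallest of the numbers $((B-D)x(0))_i/x_i(0)$. Multiplying by a positive left eigenvector of $B-D$ shows that $\lambda_-\le\lambda\le\lambda_+$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let the partition of $\mathcal V$ into $\mathcal V_I$ and $\mathcal V_R$ be arbitrary. For every $x(0)>\mathbf 0_n$,
$$\mu\le\lambda+2(\lambda_+-\lambda_-)+\max_i\frac{\alpha_id_i\,x_i(0)^p}{p\lambda_+}. \tag{13}$$
Furthermore, over all nonzero seeds,
$$\limsup_{x(0)\to\mathbf 0_n}\mu\le\lambda. \tag{14}$$

*Proof.* We extend the trajectory into the past, apply Lemma 3 at the nodes, and compare the result with the Perron vectors of the initial and limiting networks. There is nothing to prove if $\mu=0$, so we may assume $x\in\mathcal L^p_n$.

*Step 1: extension.* Put $\Delta=\lambda_+-\lambda_-$ and $\kappa=p\lambda_+$. For $t<0$, define $x(t)=e^{\lambda_+t}x(0)$ and $h(t)=Bx(t)$. Set
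$$f_i=x_i^p,\qquad H_i=px_i^{p-1}h_i,\qquad y_i(t)=\int_{-\infty}^tf_i,\qquad \sigma_i=\alpha_iy_i(0)=\frac{\alpha_ix_i(0)^p}{\kappa}.$$
Since $\dot x(0)\le(B-D)x(0)\le\lambda_+x(0)$, Lemma 2 gives $\dot f_i\le\kappa f_i$.

For $t>0$, we have $u_i=\alpha_iy_i-\sigma_i$. For $t<0$, we have $\alpha_iy_i-\sigma_i\le0$. Also $h_i\ge(d_i+\lambda_-)x_i$ there, so $\dot x_i+(d_i-\Delta)x_i\le h_i$. It follows that, for all $t\ne0$,
$$\dot f_i+p\,(d_i-\Delta-d_i\sigma_i+\alpha_id_iy_i)f_i\le H_i,\qquad i\in\mathcal V_R, \tag{15}$$
$$\dot f_i+p\,(d_i-\Delta)f_i\le e^{-\alpha_iy_i}e^{\sigma_i}H_i,\qquad i\in\mathcal V_I. \tag{16}$$

Define $\nu_i=\|f_i\|_\kappa^{1/p}\in(0,\infty)$. Hölder's inequality on each set $E$ in (1) gives $\|x_i^{p-1}x_j\|_\kappa\le\nu_i^{p-1}\nu_j$. Together with $\|f_i\|_\kappa\ge\int f_i$, this yields
$$\|H_i\|_\kappa\le p\,\nu_i^{p-1}(B\nu)_i,\qquad \alpha_i\nu_i^p\ge\bar u_i+\sigma_i. \tag{17}$$

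*Step 2: choice of a node.* Let $\bar v$ be the Perron vector of $\bar A$. We have $(Bv)_i=(d_i+\lambda)v_i$. By Lemma 1, $(B\bar v)_i=\beta_i\bar v_i$, where
$$\beta_i=\bar\delta_i-\mu\quad(i\in\mathcal V_R),\qquad \beta_i=(d_i-\mu)e^{\bar u_i}\quad(i\in\mathcal V_I).$$
In particular, every $\beta_i$ is positive. Put $w_j=\sqrt{v_j\bar v_j}$, and choose $i$ to maximise $\nu_i/w_i$. The Cauchy–Schwarz inequality gives
$$\frac{(B\nu)_i}{\nu_i}\le\frac{(Bw)_i}{w_i}\le\sqrt{(d_i+\lambda)\beta_i}. \tag{18}$$
To prove (13), it suffices to show that $\mu\le\lambda+2\Delta+d_i\sigma_i$ for this node.

*Step 3: the case $i\in\mathcal V_R$.* Item 1 of Lemma 3, with (15) and (17), gives
$$\frac{(B\nu)_i}{\nu_i}\ge\frac{d_i+\bar\delta_i}2-\Delta-\frac{d_i\sigma_i}2. \tag{19}$$
The right side of (18) is at most $(d_i+\bar\delta_i+\lambda-\mu)/2$. The required bound follows.

*Step 4: the case $i\in\mathcal V_I$.* Since $\beta_i>0$, we have $\mu<d_i$. If $d_i\le\lambda_++\Delta$, then $\mu<\lambda+2\Delta$ and we are done. Otherwise, item 2 of Lemma 3 applies to (16). With (17), it gives
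$$\frac{(B\nu)_i}{\nu_i}\ge\sqrt{(d_i-\Delta)^2-\lambda_+^2}\;e^{(\bar u_i-\sigma_i)/2}.$$
On comparing with (18) and squaring, the factor $e^{\bar u_i}$ cancels. We obtain
$$d_i-\mu\ge(d_i-\Delta-\lambda_+)\frac{d_i+\lambda_-}{d_i+\lambda}e^{-\sigma_i}\ge(d_i-\Delta-\lambda_+)\Big(1-\frac{\lambda-\lambda_-}{d_i}-\sigma_i\Big).$$
Because $0<d_i-\Delta-\lambda_+\le d_i$, the last expression is at least $d_i-\lambda-2\Delta-d_i\sigma_i$. This proves (13).

*Step 5: small seeds.* Fix a small $\epsilon>0$ and take $T$ from item 2 of Lemma 1. From time $T$ onwards, the trajectory solves a system of the form (2) with parameters
$$d_i'=\delta_i(T),\qquad b_{ij}'=\gamma_i(T)b_{ij},\qquad \alpha_i'=\alpha_id_i/d_i',$$
and with positive initial state $x(T)$. The restart does not change $\mu$.

As $x(0)\to\mathbf 0_n$, these parameters tend to the original ones and $x(T)\to\mathbf 0_n$. The direction of $x(T)$ is within $\epsilon$ of $v$. Applying (13) to the restarted system gives $\limsup\mu\le\lambda+C\epsilon$, where $C$ depends only on $B$ and $D$. Letting $\epsilon\to0$ proves (14). $\square$

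**Remark 2 (The role of the seed).** If $x(0)$ is a multiple of $v$, then (13) reads
$$\mu\le\lambda+\max_i\frac{\alpha_id_ix_i(0)^p}{p\lambda}.$$
This is the first-order expansion of the scalar formula (4), with no factor depending on $n$. For such a seed, reaching $\mu\ge2\lambda$ requires $\alpha_id_ix_i(0)^p\ge p\lambda^2$ at some node. The seed alone must then make a gain change on the time scale of the epidemic. $\triangle$

The next result complements the upper bound on $\mathcal R_\infty$ in [1, Proposition 3].

**Proposition 1 (Lower bounds on the limiting reproduction number).** Suppose that $x\in\mathcal L^p_n$ for all sufficiently small seeds.

1. If $\mathcal V_R=\mathcal V$, then $\liminf_{x(0)\to\mathbf 0_n}\mathcal R_\infty\ge\mathcal R_0/(2\mathcal R_0-1)$.
2. If $\mathcal V_I=\mathcal V$ and $D=dI_n$, then $\liminf_{x(0)\to\mathbf 0_n}\mathcal R_\infty\ge2-\mathcal R_0$.

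*Proof.* In item 2, $\lambda=d(\mathcal R_0-1)$ and $\mu=d(1-\mathcal R_\infty)$, so the claim is (14).

For item 1, first let $x(0)>\mathbf 0_n$. The derivation of (19) is then valid at every node. Choose positive vectors $z,\bar z$ with $(Bz)_i=\mathcal R_0d_iz_i$ and $(B\bar z)_i=\mathcal R_\infty\bar\delta_i\bar z_i$. Put $\theta=\mathcal R_\infty/(\mathcal R_0+\mathcal R_\infty)$ and $w_i=z_i^\theta\bar z_i^{1-\theta}$. Hölder's inequality and the weighted arithmetic–geometric mean inequality give
$$\frac{(Bw)_i}{w_i}\le\theta\mathcal R_0d_i+(1-\theta)\mathcal R_\infty\bar\delta_i=\frac{\mathcal R_0\mathcal R_\infty}{\mathcal R_0+\mathcal R_\infty}(d_i+\bar\delta_i).$$
Compare this with (19) at a node maximising $\nu_i/w_i$. Since $\bar\delta_i\ge d_i$,
$$\frac{\mathcal R_0\mathcal R_\infty}{\mathcal R_0+\mathcal R_\infty}\ge\frac12-\max_i\frac{2\Delta+d_i\sigma_i}{4d_i}.$$
The restart in Step 5 leaves $\mathcal R_\infty$ unchanged and makes the last term arbitrarily small. Rearranging proves the claim. $\square$

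### 3.3. Sharpness

The limit is approached when all nodes adapt quickly and in step.

**Theorem 2.** Let Assumptions 1 and 2 hold. Take $\alpha_i=K/(d_iv_i^p)$ and $x(0)=\epsilon v$, and put $\mu_*=\liminf_{K\to\infty}\liminf_{\epsilon\downarrow0}\mu$.

1. If $\mathcal V_R=\mathcal V$, then $\mu_*=\lambda$. Hence, for recovery rate control on every network and for every $p$,
$$\sup_{\alpha_1,\dots,\alpha_n}\ \limsup_{x(0)\to\mathbf 0_n}\mu=\lambda .$$
2. If $\mathcal V_I=\mathcal V$ and $D=dI_n$, then $\mu_*/\lambda\ge(1-\mathcal R_*)/(\mathcal R_0-1)$, with $\mathcal R_*$ as in (5). This lower bound tends to one as $\mathcal R_0\downarrow1$.

*Proof.* Put $\xi_i=K^{1/p}x_i/v_i$ and $z_i=d_iu_i$, so that $\dot z_i=\xi_i^p$. Define the decreasing function $k(z)=\lambda-z$ in item 1, and $k(z)=(d+\lambda)e^{-z/d}-d$ in item 2. Since $(Bv)_i=(d_i+\lambda)v_i$, (2) gives
$$\begin{aligned}\dot\xi_i/\xi_i&\le k(z_i)&&\text{if }\xi_i=\max_j\xi_j,\\ \dot\xi_i/\xi_i&\ge k(z_i)-(d_i+\lambda)x_i&&\text{if }\xi_i=\min_j\xi_j.\end{aligned} \tag{20}$$

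Let $Z$ be the positive root of $\int_0^Zk=0$. Then $k(Z)=-\lambda$ in item 1, and $k(Z)=-d(1-\mathcal R_*)$ in item 2. Let $\zeta$ be a solution of $\dot\zeta=p\int_0^\zeta k$ that increases from $0$ to $Z$ over $\mathbb R$, and put $\chi=\dot\zeta^{1/p}$. Then $\dot\chi=k(\zeta)\chi$. Both $\chi$ and $\zeta$ vanish exponentially as $t\to-\infty$.

Shift time so that the network starts at a time $t_0$ with $\chi(t_0)=K^{1/p}\epsilon$, chosen so that $t_0\to-\infty$ as $\epsilon\to0$. Fix $t_1$ and put $\omega=\max_i|\log(\xi_i/\chi)|$, so that $\omega(t_0)=0$. While $t\le t_1$ and $\omega\le1$, (20) gives, almost everywhere,
$$\dot\omega\le C\max_i|z_i-\zeta|+CK^{-1/p}\chi,\qquad |z_i(t)-\zeta(t)|\le\zeta(t_0)+C\int_{t_0}^t\chi^p\omega .$$
Here and below, constants are independent of $K$ and $t_0$. Therefore
$$\omega(t)\le C\big[(t_1-t_0)\zeta(t_0)+K^{-1/p}\big]+C\int_{t_0}^t(t_1-s)\chi(s)^p\omega(s)\,ds .$$
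The kernel is integrable on $(-\infty,t_1]$, so Grönwall's inequality bounds $\omega$ by a constant multiple of the bracket. For large $K$ and then small $\epsilon$, this keeps $\omega<1$ on all of $[t_0,t_1]$. It also gives $z_i(t_1)\to\zeta(t_1)$ in the iterated limit.

Since the $z_i$ are nondecreasing, the first line of (20) yields $\mu\ge-\max_ik(z_i(t_1))$. Hence $\mu_*\ge-k(\zeta(t_1))$, and letting $t_1\to\infty$ gives $\mu_*\ge-k(Z)$. Theorem 1 supplies the reverse inequality in item 1. The last claim of item 2 holds because $se^{-s}$ has a nondegenerate maximum at $s=1$. $\square$

**Remark 3 (Other adaptive laws).** The speed limit depends on the form of the laws in (2). Suppose the recovery rate is instead $d_i+(d_iu_i)^m$, for an integer $m\ge2$. The lower bound in the proof above applies with $k(z)=\lambda-z^m$, and gives $\mu_*\ge m\lambda$. A different decentralised law can therefore exceed a rate that no tuning of (2) can. $\triangle$

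## 4. The Transient Rate of Elimination

Theorem 1 concerns the tail of the outbreak, and leaves room for a rapid fall just after the peak. We now exclude this under a bound on the infected fractions, which addresses Problem 2.

For a positive function $f$ with $r=\dot f/f$, define
$$Q[f]=r^2-\frac2p\dot r=\Big(1+\frac2p\Big)\frac{\dot f^2}{f^2}-\frac2p\frac{\ddot f}f .$$
This is the conserved quantity (3) of the scalar example. On a network it satisfies a differential inequality in which the $\alpha_i$ do not appear.

**Lemma 4.** Put $r_i=\dot x_i/x_i$, $Q_i=Q[x_i]$ and $q_i=(1-x_i)\gamma_ih_i/x_i$. For $t>0$, we have $q_i>0$ and
$$\frac{\dot Q_i}{q_i}\le\max_jQ_j-Q_i-\frac{x_i}{1-x_i}\Big[Q_i+r_i^2-\frac{2r_i^2}{p(1-x_i)}\Big]. \tag{21}$$

*Proof.* Drop the index $i$, and let $L=\frac{d^2}{dt^2}-pr\frac d{dt}$. The derivatives of $\delta$ and $\log\gamma$ are constant multiples of $x^p$, so $L\delta=L\log\gamma=0$. Since $r=q-\delta$ and $Lq=q\,[L\log q+(\dot q/q)^2]$,
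$$\dot Q=-\frac2pLr=-\frac2pLq\le-\frac{2q}p\Big(L\log h-L\log\frac x{1-x}\Big). \tag{22}$$
With $r_h=\dot h/h$, direct computation gives
$$L\log h=\frac p2\big[(r_h-r)^2-r^2-Q[h]\big],\qquad L\log\frac x{1-x}=-\frac{p\,(r^2+Q)}{2(1-x)}+\frac{xr^2}{(1-x)^2}.$$
By the Cauchy–Schwarz inequality, $\dot h_i^2/h_i\le\sum_jb_{ij}\dot x_j^2/x_j$. Hence $h_iQ[h_i]\le\sum_jb_{ij}x_jQ_j$, and so $Q[h_i]\le\max_jQ_j$. Substituting into (22) and discarding $(r_h-r)^2$ gives (21). $\square$

**Theorem 3.** Let Assumptions 1 and 2 hold, with any partition into $\mathcal V_I$ and $\mathcal V_R$. For every $\Lambda>\lambda$ there are $T,\epsilon>0$ with the following property. Suppose that $\|x(0)\|<\epsilon$, that $x\in\mathcal L^p_n$, and that $x(t)\le\frac12\mathbf 1_n$ for all $t$. Then, for every node $i$ and all $t\ge T$,
$$Q_i(t)\le\Lambda^2,\qquad |\dot x_i(t)|<\Lambda x_i(t). \tag{23}$$
Moreover, if $t_*\ge T$ and $\dot x_i(t_*)=0$, then
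$$x_i(t)\ge x_i(t_*)\operatorname{sech}^{2/p}\Big(\frac{p\Lambda(t-t_*)}2\Big)\qquad\text{for all }t\ge T. \tag{24}$$

*Proof.* By Lemma 1 and Theorem 1, we can choose $T$ and $\epsilon$ so that, for every $i$,
$$r_i(T)>0,\qquad Q_i(T)<\Lambda^2,\qquad \lim_{t\to\infty}Q_i(t)=\mu^2<\Lambda^2. \tag{25}$$
Let $S\ge\Lambda$ be the smallest number such that $Q_i(t)\le S^2$ for all $i$ and all $t\ge T$. It is finite by (25).

We first bound the growth rates in terms of $S$. The function $W_i=(S^2-r_i^2)x_i^{-p}$ satisfies
$$\dot W_i=-pr_i(S^2-Q_i)x_i^{-p}.$$
Fix $t\ge T$. If $r_i(t)\ge0$, let $t'$ be the first zero of $r_i$ in $[t,\infty)$, which exists because $x_i\to0$. If $r_i(t)<0$, let $t'$ be the last zero in $[T,t]$, which exists because $r_i(T)>0$. In both cases the sign of $\dot W_i$ gives $W_i(t)\ge W_i(t')\ge2^pS^2$. Writing $\varrho=r_i(t)^2/S^2$, we obtain
$$(2x_i(t))^p\le1-\varrho. \tag{26}$$
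In particular $\varrho<1$. Also $2x_i\le1-\varrho/p$, so $p(1-x_i)\ge(1+\varrho)/2$.

Suppose now that $S>\Lambda$. By (25), the value $S^2$ is attained by some $Q_i$ at some $t\in(T,\infty)$. At that point $\dot Q_i=0$ and $Q_i=\max_jQ_j$. However, the bracket in (21) is at least
$$S^2\Big(1+\varrho-\frac{4\varrho}{1+\varrho}\Big)=S^2\frac{(1-\varrho)^2}{1+\varrho}>0,$$
so $\dot Q_i<0$. This contradiction shows that $S=\Lambda$, and (23) follows from (26).

Finally, put $w=x_i^{-p/2}$ and $k=p\Lambda/2$. Then $\ddot w=\frac{p^2}4Q_iw\le k^2w$ and $\dot w(t_*)=0$. Variation of constants gives $w(t)\le w(t_*)\cosh(k(t-t_*))$ on both sides of $t_*$, which is (24). $\square$

**Remark 4.** Under the hypotheses of Theorem 3, a fall by a factor $F>1$ after time $T$ takes at least $\Lambda^{-1}\log F$ units of time. This applies to each node and to any weighted total. For $p=1$, the lower bound (24) is the $\operatorname{sech}^2$ curve that Kermack and McKendrick [10] derived as an approximation for one population near threshold. The hypothesis $x\le\frac12\mathbf 1_n$ is automatic for small seeds if $\sum_jb_{ij}\le2d_i$ for all $i$, because $[0,\frac12]^n$ is then positively invariant. The parameters of the Italian network in [1, Section 3.3] satisfy this condition. $\triangle$

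## 5. Conclusion

We have shown that, in the small-seed limit, the adaptive-gain controllers of [1] cannot make an epidemic decay faster than it initially grew. The bound is exact on every strongly connected network for recovery rate control, and asymptotically sharp near threshold for infection rate control. For trajectories in $\mathcal L^p_n$ with infected fractions at most $1/2$, it also governs each node at all times after an initial interval.

Some questions remain open. For infection rate control away from threshold, we have not determined the best attainable rate. With equal recovery rates, it lies between $d(1-\mathcal R_*)$ and $\min(\lambda,d)$. We also do not know how far the value $1/2$ in Theorem 3 can be raised. Finally, our proofs use a common exponent and continuous updating, so unequal exponents and periodically updated gains need separate study.
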